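# The Exact Price of Feature Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much task information must a data release give up in order to forget a feature? Xu and Strohmer showed that the Wasserstein barycenter is optimal for all downstream tasks, provided utility is measured with the forgotten feature still in hand. We show that every optimizer in their theorem can lose infinitely many nats once the feature is withheld, and we determine the best possible worst-case guarantee. Let $X$ be the data, $Z$ the feature, $I=I(X;Z)<\infty$, and

$$F(u)=\inf_{0<p<1}\frac{u+\log\Gamma(1-p)}{p}-\gamma ,$$

where $\gamma$ is Euler's constant. For every $\varepsilon\in[0,I]$, one randomized release leaks at most $\varepsilon$ nats about $Z$ and remains optimal for all of their utilities. Used without $Z$, it loses at most $F(I)-F(\varepsilon)$ nats on every task. This bound is sharp for every $I$ and every $\varepsilon$. At $\varepsilon=0$ it is the exact form of the strong functional representation lemma, which was previously known only asymptotically as $I\to\infty$. We also find the exact worst case of the regularized problem for each prescribed data distribution on a finite alphabet.

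## 1 Introduction

Feature unlearning replaces data $X$ by a release $S$ that says little about a feature $Z$ but stays useful for a target $Y$. The target is often unknown when the release is made, so one release should serve every target.

The unified optimality theorem of Xu and Strohmer [1, Theorem 4.3] provides such a release. They assume that the laws $\mathcal L(X\mid Z=z)$ on $\mathbb R^d$ are absolutely continuous with finite second moments, and they transport each law to the $\mathcal W_2$ barycenter. The result $\bar X$ is independent of $Z$ and satisfies $\sigma(\bar X,Z)=\sigma(X,Z)$. Among deterministic releases independent of $Z$, this identity characterizes those that optimize, for all $Y$, the *lifted* utilities

$$I(Y;S,Z),\qquad -H(Y\mid S,Z),\qquad \|\mathbb P(Y\in A\mid S,Z)\|_2^2,\qquad \|\mathbb E(Y\mid S,Z)\|_2^2 .$$

All four condition on $Z$. The recipient of an unlearned release does not have $Z$, and the theorem gives that recipient no guarantee.

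**Problem statement.**

> *Given a leakage budget $I(S;Z)\le\varepsilon$, can one release keep lifted optimality and also keep $I(Y;S)$ close to $I(Y;X)$ for every $Y$? What is the smallest loss that can be promised?*

### 1.1 Paper organization and contribution

- **A limitation of deterministic releases.** For correlated Gaussians, every optimizer in [1, Theorem 4.3] has infinite worst-task loss (Proposition 2.1). Randomization is therefore necessary.
- **The exact frontier.** The optimal guarantee is $F(I)-F(\varepsilon)$, and a lifted-optimal release achieves it (Theorem 4.1). We assume only that $I(X;Z)$ is finite. No Euclidean structure, Lebesgue density or moment is needed.
- **The regularized problem.** We compute its worst-case value in closed form (Corollary 4.1). For a prescribed law of $X$ on $n$ points, the exact value is a minimum over $n+1$ real variables (Theorem 4.2).

**Organization.** Sections 2 and 3 set up the problem, and Section 4 contains the main results. Section 5 gives the algorithm and some numerical values. Supporting proofs are in the appendices.

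### 1.2 Related work

**Functional representation.** For $\varepsilon=0$, our problem is to minimize $H(X\mid S)$ over $S\perp Z$ with $X$ a function of $(S,Z)$. Building on Harsha et al. [2], Li and El Gamal [3] bounded this minimum by $I+\log(I+1)+O(1)$. Their result is called the strong functional representation lemma. The constant was later reduced, for example in [4, 5], and [5, 6] determine the minimum for a given pair to within one nat.

The sharpest result in terms of $I$ that we know is due to Li [7, Theorems 8 and 10]. In nats, he proves the upper bound

$$I+\Big(1+\frac1{I+1-\gamma}\Big)\log(I+2-\gamma)+1-\gamma \tag{1}$$

and, for $I>2$, the worst-case lower bound $I+\log I+1-\gamma-12(\log I)^2/I$. These identify the asymptotic constant $1-\gamma$. They leave a gap at every finite $I$, and (1) does not vanish as $I\to0$. Theorem 4.1 closes the gap.

**Positive leakage.** Zamani, Oechtering and Skoglund [8, Lemma 4] allow leakage by disclosing a finite-valued $Z$ with probability $\varepsilon/H(Z)$. This multiplies the zero-leakage bound by $1-\varepsilon/H(Z)$, a gain linear in $\varepsilon$. The true worst-case gain is $F(\varepsilon)\sim\pi\sqrt{\varepsilon/3}$.

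**Techniques.** At zero leakage our release is the Poisson functional representation of [3], whose finite version is the Gumbel-max trick. We sample it from the winning point, in the top-down manner of [9]. The works [6, 7] already use the arrival times when coding the winning index. Our coding weights and reference measure are the Poisson–Dirichlet weights and the tilted stable law of Pitman and Yor [10]. Similar power weights are used for private sampling in [11]. Our hardest instance has Gumbel-softmax posteriors [12, 13]. What is new is the tilted release, its exact analysis, and the matching converse.

### 1.3 Tools and notation

**Information.** All spaces are standard Borel and logarithms are natural. For general $X$, set $H(X\mid S)=\sup_\varphi H(\varphi(X)\mid S)$, where $\varphi$ ranges over finite-valued measurable maps. When $I(X;Z)<\infty$, write $r=dP_{XZ}/d(P_X\otimes P_Z)$. Then $\log r(X,Z)$ is integrable with mean $I(X;Z)$.

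For countably valued $K$, probability vectors $q_s$, and any probability measure $R$,

$$H(K\mid S)\le \mathbb E[-\log q_S(K)],\qquad I(S;Z)\le \mathbb E\,D_{\rm KL}(P_{S\mid Z}\|R). \tag{2}$$

For integrable $\phi(S,Z)$, the Donsker–Varadhan inequality states that

$$\mathbb E\,\phi(S,Z)\le I(S;Z)+\log\int e^{\phi}\,d(P_S\otimes P_Z). \tag{3}$$

**Gumbel variables.** A centered Gumbel variable $G$ has $\mathbb P(G\le t)=\exp(-e^{-t-\gamma})$. Its mean is zero, and

$$\Lambda(p):=\log\mathbb Ee^{pG}=\log\Gamma(1-p)-\gamma p\qquad(p<1).$$

Let $\mathbf G=(G_1,\dots,G_n)$ consist of independent copies of $G$. For $v\in[-\infty,\infty)^n$ with some finite entry,

$$\max_x(v_x+G_x)\overset{d}{=}\log\sum_xe^{v_x}+G. \tag{4}$$

The maximizing index is independent of the maximum, and it equals $x$ with probability proportional to $e^{v_x}$.

**Poisson processes.** Let $\Pi$ be a Poisson process with diffuse $\sigma$-finite intensity $\mu$. For nonnegative $\phi$ we use the Laplace functional and the Mecke equation [14, Theorems 3.9 and 4.1]:

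$$\mathbb Ee^{-\sum_{w\in\Pi}\phi(w)}=e^{-\int(1-e^{-\phi})d\mu},\qquad \mathbb E\sum_{w\in\Pi}\phi(w,\Pi)=\int\mathbb E\,\phi(w,\Pi\cup\{w\})\,\mu(dw).$$

## 2 Unlearning Definitions & Justifications

**Definition 2.1 (Releases and targets).** A *release* is a random variable $S$ drawn from $(X,Z)$ through a Markov kernel. It is *complete* if $X=g(S,Z)$ almost surely for some measurable $g$. A *target* is any $Y$ jointly distributed with $(X,Z)$. Releases use fresh randomness, so $Y$ and $S$ are conditionally independent given $(X,Z)$.

**Lemma 2.1 (Utility with and without the feature).**

1. *A complete release maximizes each lifted utility over all releases, for every target for which that utility is defined.*
2. *For any release, $H(X\mid S)$ is the smallest $c\in[0,\infty]$ such that $I(Y;X)\le I(Y;S)+c$ for all targets $Y$.*

The proof is in Appendix A.1. We therefore call $H(X\mid S)$ the *worst-task loss*. The optimizers in [1, Theorem 4.3] are exactly the complete deterministic releases independent of $Z$. All of them can have infinite worst-task loss.

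**Proposition 2.1 (Necessity of randomization).** *Suppose $I(X;Z)<\infty$ and, for $P_X$-almost every $x$, the law of $r(x,Z)$ under $P_Z$ has no atoms. Then every complete release $S=f(X,Z)$ with $S\perp Z$ has $H(X\mid S)=\infty$.*

The proof is in Appendix A.2. The hypothesis holds for a bivariate Gaussian with any correlation $0<|\rho|<1$, because $\log r(x,z)$ is then a nonconstant quadratic in $z$.

## 3 Minimax Unlearning Framework

**Definition 3.1 (Price of feature unlearning).** For $0\le\varepsilon\le I<\infty$, let

$$L^*(I,\varepsilon)=\sup_{(X,Z):\,I(X;Z)\le I}\ \ \inf_{S:\,I(S;Z)\le\varepsilon}H(X\mid S).$$

We will express this price through the functions

$$F(u)=\inf_{0<p<1}\frac{u+\Lambda(p)}p,\qquad J(p)=p\Lambda'(p)-\Lambda(p). \tag{5}$$

**Lemma 3.1 (Shape of $F$).** *The map $J:[0,1)\to[0,\infty)$ is an increasing bijection. With $\psi=\Gamma'/\Gamma$,*

$$F(J(p))=\Lambda'(p)=-\psi(1-p)-\gamma,\qquad F'(J(p))=1/p\qquad(0<p<1).$$

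*The function $F$ is continuous, increasing and strictly concave, and $F(0)=0$. As $u\to0$, $F(u)=\pi\sqrt{u/3}+O(u)$. As $u\to\infty$,*

$$F(u)=u+\log u+1-\gamma+\frac{\log u+1-\gamma}{u}+O\Big(\frac{\log^2u}{u^2}\Big).$$

The proof is in Appendix B.

## 4 Theoretical Guarantees

We first construct a family of releases, then a family of hard instances, and then show that their bounds agree.

### 4.1 A tilted Poisson release

Assume $I(X;Z)<\infty$ and fix $a\in[0,1)$. Independently of each other and of $(X,Z)$, draw:

- a Poisson process $\Pi$ on $(0,\infty)\times\mathcal X$ with intensity $dt\otimes P_X$, whose law we call $\mathsf P$;
- a variable $V>0$ with density $v^{-a}e^{-v}/\Gamma(1-a)$.

Define

$$S_a=\big\{(t,y)\in\Pi:\ t>V\,r(y,Z)\big\}\ \cup\ \big\{(V\,r(X,Z),\,X)\big\}. \tag{6}$$

The release lists these points in order of increasing time $t$. It does not indicate which point was inserted. For a configuration $s$, put $\tau_z(s)=\inf_{(t,y)\in s}t/r(y,z)$, with $t/0=\infty$.

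**Lemma 4.1 (Law of the release).** *The release $S_a$ is complete, and $\tau_Z(S_a)=V$ almost surely. For $P_Z$-almost every $z$, the law of $S_a$ given $Z=z$ has density $\tau_z^{-a}/\Gamma(1-a)$ with respect to $\mathsf P$.*

Fix $p\in(0,1)$ and let $\Sigma(s)=\sum_{(t,y)\in s}t^{-1/p}$. A recipient who lacks $Z$ can assign probability $t^{-1/p}/\Sigma(S_a)$ to each point $(t,y)$. The log-loss of this guess at the inserted point is

$$\ell=\log\Sigma(S_a)+\frac1p\log\big(V\,r(X,Z)\big)\ \ge0. \tag{7}$$

Write $m(a)=\mathbb E\ell$.

**Lemma 4.2 (Stable moments).** *Almost surely $0<\Sigma(\Pi)<\infty$. For $0\le a<1$,*

$$\mathbb E\,\Sigma(\Pi)^{ap}=\Gamma(1-a)\,e^{a\Lambda(p)-\Lambda(ap)},\qquad \mathbb E\log\Sigma(\Pi)=\frac{\Lambda(p)+\gamma}p .$$

**Lemma 4.3 (Continuity of the loss).** *The function $m$ is finite and continuous on $[0,1)$, and $m(a)\to0$ as $a\to1$.*

These three lemmas are proved in Appendices C.1–C.3. Lemma 4.2 is classical.

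### 4.2 A hardest feature

By (4), the law of $\max_x(G_x+\log q(x))$ is the same for every probability vector $q$. This gives a lower bound that holds whatever posterior a release induces.

**Lemma 4.4 (Gumbel converse).** *Let $X\in\{1,\dots,n\}$ and $S$ be jointly distributed with $\mathbf G$ in any way such that $I(S;\mathbf G)<\infty$. Then*

$$H(X\mid S)\ge\mathbb E\,G_X-F\big(I(S;\mathbf G)\big).$$

**Lemma 4.5 (Softmax posteriors).** *Fix $p\in(0,1)$ and let $\mathbb P(X=x\mid\mathbf G)=e^{pG_x}/\sum_ye^{pG_y}$. Then $X$ is uniform. As $n\to\infty$,*

$$\mathbb E\,G_X\to\Lambda'(p),\qquad I(X;\mathbf G)\to J(p).$$

The proofs are in Appendices C.4 and C.5.

### 4.3 The exact frontier for all downstream tasks

**Theorem 4.1 (Exact price of feature unlearning).** *For all $0\le\varepsilon\le I<\infty$,*

$$\boxed{L^*(I,\varepsilon)=F(I)-F(\varepsilon).}$$

*More precisely:*

**(a)** *Every pair with $I(X;Z)=I$ has a complete release $S$ with $I(S;Z)\le\varepsilon$ and $H(X\mid S)\le F(I)-F(\varepsilon)$. For every target $Y$, this release maximizes the lifted utilities and satisfies*

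$$I(Y;S)\ \ge\ I(Y;X)-F(I)+F(\varepsilon).$$

**(b)** *For every $\eta>0$ there is a finite-valued pair with $I(X;Z)\le I$ for which every release satisfies*

$$H(X\mid S)\ \ge\ F(I)-F\big(I(S;Z)\big)-\eta .$$

*The same is true with $Z$ finite-valued and $X$ having any prescribed atomless law.*

*Proof.* If $I=0$, take $S=X$ in (a) and a constant $Z$ in (b). So assume $I>0$. In (a), the case $\varepsilon=I$ is also settled by $S=X$, so assume $\varepsilon<I$ there. Choose $p$ with $J(p)=I$. By Lemma 3.1,

$$I+\Lambda(p)=pF(I). \tag{8}$$

*Step 1 (loss).* Let $K$ be the position of the inserted point in $S_a$. Since $X$ is a function of $(S_a,K)$, the first inequality in (2) gives

$$H(X\mid S_a)\le H(K\mid S_a)\le m(a).$$

*Step 2 (zero leakage).* For $a=0$, Lemma 4.1 shows that $S_0$ has law $\mathsf P$ and is independent of $Z$. Here $V$ is a standard exponential variable, so $\mathbb E\log V=-\gamma$. By (7), Lemma 4.2 and (8),

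$$m(0)=\frac{\Lambda(p)+\gamma}p+\frac{I-\gamma}p=F(I).$$

This gives the required release when $\varepsilon=0$.

*Step 3 (positive leakage).* For $0<a<1$, let $R$ be the probability measure with $\mathsf P$-density proportional to $\Sigma^{ap}$. By Lemma 4.1, Lemma 4.2 and (7),

$$\begin{aligned}\log\frac{dP_{S_a\mid Z}}{dR}(S_a)&=-a\log V-ap\log\Sigma(S_a)+a\Lambda(p)-\Lambda(ap)\\&=a\log r(X,Z)-ap\,\ell+a\Lambda(p)-\Lambda(ap).\end{aligned}$$

Take expectations and use (2) and (8). This gives

$$I(S_a;Z)\le \mathsf e(a):=ap\,\big(F(I)-m(a)\big)-\Lambda(ap). \tag{9}$$

By Lemma 4.3, $\mathsf e$ is continuous on $[0,1)$. Also $\mathsf e(0)=0$, and $\mathsf e(a)\to pF(I)-\Lambda(p)=I$ as $a\to1$. For $0<\varepsilon<I$ we can therefore choose $a\in(0,1)$ with $\mathsf e(a)=\varepsilon$. By (9) and (5),

$$m(a)=F(I)-\frac{\varepsilon+\Lambda(ap)}{ap}\le F(I)-F(\varepsilon).$$

Together with Step 1 and Lemmas 4.1 and 2.1, this proves (a).

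*Step 4 (the hard instance).* Choose $p'\in(0,p)$ with $\Lambda'(p')>F(I)-\eta/2$. Since $J(p')<I$, Lemma 4.5 with parameter $p'$ and large $n$ gives a uniform $X$ with

$$I(X;\mathbf G)\le I,\qquad \mathbb E\,G_X\ge F(I)-\eta/2 .$$

By martingale convergence, there is a finite-valued function $Z$ of $\mathbf G$ such that $\bar G_x=\mathbb E[G_x\mid Z]$ satisfies $\sum_x\mathbb E|G_x-\bar G_x|\le\eta/2$. Data processing gives $I(X;Z)\le I$.

Let $S$ be jointly distributed with $(X,Z)$ in any way. Draw $\mathbf G'$ from $\mathcal L(\mathbf G\mid Z)$, conditionally independently of $(X,S)$ given $Z$. Then $\mathbf G'$ has the law of $\mathbf G$, and $I(S;\mathbf G')\le I(S;Z)$. Moreover,

$$\mathbb E\,G'_X=\mathbb E\,\bar G_X\ge\mathbb E\,G_X-\eta/2\ge F(I)-\eta .$$

Lemma 4.4 applied to $\mathbf G'$ proves the inequality in (b).

*Step 5 (atomless data).* Given an atomless law $P$, partition its space into $n$ cells of mass $1/n$. Using fresh randomness, draw $\tilde X$ from $P$ conditioned on cell number $X$. Then $\tilde X\sim P$ and $I(\tilde X;Z)=I(X;Z)$. Every release satisfies $H(\tilde X\mid S)\ge H(X\mid S)$, so Step 4 completes (b).

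Finally, (b) gives $L^*\ge F(I)-F(\varepsilon)$. For the reverse inequality, consider a pair with $I(X;Z)\le I$. If $I(X;Z)\le\varepsilon$, use $S=X$. Otherwise use (a) and the monotonicity of $F$. ∎

**Remark 4.1 (Scope of the converse).** Taking $P$ uniform on $[0,1]$ shows that the bound is sharp under the hypotheses of [1] as well. Each hard instance needs only one target, namely the finite variable $X$ of Step 4. Knowing the task in advance therefore does not lower the worst-case price. The theorem is a minimax statement, and a particular pair may admit a smaller loss.

**Corollary 4.1 (Regularized unlearning).** *Let $\frac12<\lambda<1$ and $b=(1-\lambda)/\lambda$. Then*

$$\sup_{I(X;Z)\le I}\ \inf_S\big\{(1-\lambda)H(X\mid S)+\lambda I(S;Z)\big\}=\begin{cases}(1-\lambda)F(I)-\lambda\Lambda(b),&I\ge J(b),\\ \lambda I,&I\le J(b).\end{cases}$$

*Proof.* The instance in Theorem 4.1(b) works for all leakage levels at once, and a release that leaks more than $I$ costs at least $\lambda I$. So the left side equals

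$$\min_{0\le\varepsilon\le I}\lambda\,\big\{bF(I)-bF(\varepsilon)+\varepsilon\big\}.$$

The expression is convex in $\varepsilon$. By Lemma 3.1, it is minimized at $\varepsilon=\min\{I,J(b)\}$. Substituting gives the result. ∎

### 4.4 A prescribed data distribution on a finite alphabet

Theorem 4.1 is exact for each atomless law of $X$. The same method handles each law on a finite set.

For $0<b<1$, let

$$W_b(X,Z)=\inf_S\{H(X\mid S)+I(S;Z)/b\},\qquad W_0(X,Z)=\inf_{S\perp Z}H(X\mid S).$$

Put $N_\beta(v)=\beta\log\sum_xe^{v_x/\beta}$ for $\beta>0$, and $N_0(v)=\max_xv_x$. For a random variable $U$, put

$$\mathcal E_b[U]=\frac{\log\mathbb Ee^{bU}-\Lambda(b)}b,\qquad \mathcal E_0[U]=\mathbb EU.$$

**Theorem 4.2 (Exact price for a finite data distribution).** *Let $P$ have full support on $\{1,\dots,n\}$. Let $0<I<H(P)$, $h=H(P)-I$ and $0\le b<1$. Then*

$$\max_{X\sim P,\ I(X;Z)=I}W_b(X,Z)=\min_{\theta\in\mathbb R^n,\ \beta\ge0,\ b\beta\le1}\Phi(\theta,\beta),$$

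*where $\Phi(\theta,\beta)=\mathcal E_b[N_\beta(\theta+\mathbf G)]-\langle\theta,P\rangle-\beta h$. Both extrema are attained.*

*Proof. Step 1 (upper bound).* Since $\Phi$ is continuous, it suffices to prove $W_b\le\Phi(\theta,\beta)$ when $\beta>0$ and $a:=b\beta<1$.

Write $\pi_z=\mathcal L(X\mid Z=z)$. Given $Z=z$, draw $S\in\mathbb R^n$ with density

$$\exp\big(aN_0(s+\log\pi_z)-\Lambda(a)\big)$$

with respect to $\mathcal L(\mathbf G)$. Set $X=\arg\max_x(S_x+\log\pi_z(x))$. The density depends only on the maximum, which under $\mathcal L(\mathbf G)$ is independent of the maximizer. Hence $X$ has conditional law $\pi_z$, and $\mathcal L(S\mid X,Z)$ defines a release of the given pair.

Apply (2) with

$$q_s(x)=e^{\theta_x+\beta s_x-N_1(\theta+\beta s)},\qquad dR\propto e^{bN_1(\theta+\beta s)}\,d\mathcal L(\mathbf G).$$

Let $\mathbf G'$ be an independent copy of $\mathbf G$. For $b>0$, the terms in $S_X$ and $N_1(\theta+\beta S)$ cancel, leaving

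$$H(X\mid S)+\frac{I(S;Z)}b\le\frac{\log\mathbb Ee^{bN_1(\theta+\beta\mathbf G')}-\Lambda(a)}b-\langle\theta,P\rangle-\beta h. \tag{10}$$

For $b=0$ we have $S\perp Z$, and (4) gives $\mathbb ES_X=h$. So $H(X\mid S)$ obeys the same bound with the fraction on the right replaced by $\mathbb EN_1(\theta+\beta\mathbf G')$.

Now let $U=\max_x(\theta_x+G_x+\beta G'_x)$. Apply (4) conditionally on $\mathbf G'$, and then conditionally on $\mathbf G$:

$$\log\mathbb Ee^{bN_1(\theta+\beta\mathbf G')}+\Lambda(b)=\log\mathbb Ee^{bU}=\log\mathbb Ee^{bN_\beta(\theta+\mathbf G)}+\Lambda(a).$$

In the same way, $\mathbb EN_1(\theta+\beta\mathbf G')=\mathbb EU=\mathbb EN_\beta(\theta+\mathbf G)$. In both cases the bound equals $\Phi(\theta,\beta)$.

*Step 2 (a minimizer).* Adding a constant to every coordinate of $\theta$ leaves $\Phi$ unchanged, so assume $\langle\theta,P\rangle=0$. Jensen's inequality gives $\Phi\ge N_\beta(\theta)-\beta h-C$, where $C$ depends only on $b$. Also,

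$$N_\beta(\theta)\ge\max\{\max_x\theta_x,\ \beta H(P)\}.$$

Since $h<H(P)$ and $P$ has full support, $\Phi$ is coercive and has a minimizer.

For $\beta>0$, define a pair as follows. Let $Z\in\mathbb R^n$ have density proportional to $e^{bN_\beta(\theta+z)}$ with respect to $\mathcal L(\mathbf G)$, and let $\pi_z(x)\propto e^{(\theta_x+z_x)/\beta}$. The first derivatives of $N_\beta$ are bounded, so we may differentiate under the expectation:

$$\nabla_\theta\Phi=\mathcal L(X)-P,\qquad \partial_\beta\Phi=H(X\mid Z)-h .$$

For fixed $\theta$, the second expression tends to $-h<0$ as $\beta\downarrow0$. So the minimizer has $\beta>0$. Its pair has $X\sim P$ and $H(X\mid Z)\le h$, with equality unless $b\beta=1$. Fix this minimizer and its pair.

*Step 3 (lower bound).* For any release let $q_s=\mathcal L(X\mid S=s)$, and put

$$\phi(s,z)=N_0(z+\log q_s)-N_\beta(\theta+z).$$

Bound the maximum below by its $X$-th term, and use $z_x-N_\beta(\theta+z)=\beta\log\pi_z(x)-\theta_x$. This gives

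$$\mathbb E\phi\ge-H(X\mid S)-\beta H(X\mid Z)-\langle\theta,P\rangle .$$

For $b>0$, (4) gives $\int e^{b\phi}d(P_S\otimes P_Z)=e^{\Lambda(b)}/\mathbb Ee^{bN_\beta(\theta+\mathbf G)}$. Hence (3) yields

$$\mathbb E\phi\le I(S;Z)/b-\mathcal E_b[N_\beta(\theta+\mathbf G)].$$

For $b=0$ and $S\perp Z$, (4) gives $\mathbb E\phi=-\mathcal E_0[N_\beta(\theta+\mathbf G)]$. In both cases,

$$W_b(X,Z)\ge\min\Phi+\beta\,\big(h-H(X\mid Z)\big). \tag{11}$$

If $H(X\mid Z)=h$, the theorem follows.

*Step 4 (the boundary case).* Otherwise $b\beta=1$ and $I':=I(X;Z)>I$. Here

$$b\,\Phi(\theta,1/b)=\log\sum_xe^{b\theta_x}-b\langle\theta,P\rangle-h,$$

and its minimum over $\theta$ is $H(P)-h=I$. So $\min\Phi=I/b$, and (11) gives $W_b(X,Z)\ge I'/b$.

Using an independent coin, let $Z'$ equal $Z$ with probability $I/I'$ and an erasure symbol otherwise. Then $I(X;Z')=I$. The coin is a function of $Z'$, so conditioning on it cannot increase either $H(X\mid S)$ or $I(S;Z')$. Therefore $W_b(X,Z')\ge(I/I')\,W_b(X,Z)\ge I/b=\min\Phi$. ∎

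## 5 Algorithm Design and Numerical Values

The proof of Theorem 4.1(a) specifies the following population-level mechanism.

> **Algorithm 1 (Minimax feature unlearning).**
> *Input:* the law of $(X,Z)$, a budget $0\le\varepsilon<I$, and a record $(x,z)$.
> 1. Solve $J(p)=I$.
> 2. If $\varepsilon=0$, set $a=0$. Otherwise solve $\mathsf e(a)=\varepsilon$ using (9).
> 3. Draw $V\sim\mathrm{Gamma}(1-a,1)$ and a Poisson process with intensity $dt\otimes P_X$.
> 4. Delete every point $(t,y)$ with $t\le Vr(y,z)$, and insert $(Vr(x,z),x)$.
> 5. Return the points sorted by time.

The table gives three values of the zero-leakage price in nats. They follow from Lemma 3.1 and the special values of $\psi$.

| $p$ | $I=J(p)$ | Exact price $F(I)$ | Bound (1) of [7] |
|---|---|---|---|
| $1/4$ | $0.068$ | $3\log2-\pi/2\approx0.51$ | $1.70$ |
| $1/2$ | $0.409$ | $2\log 2\approx1.39$ | $2.17$ |
| $3/4$ | $1.883$ | $3\log2+\pi/2\approx3.65$ | $4.02$ |

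The first row also shows what a small leakage budget buys. Allowing $0.068$ nats of leakage lowers the price by $0.51$ nats for every larger $I$.

## Conclusion

A randomized release can keep the lifted optimality of the barycenter while controlling the loss on every task for a recipient who never sees the feature. The best possible guarantee is exactly $F(I)-F(\varepsilon)$.

**Open problems.**

1. **Small feature alphabets.** Our hard instances place no bound on the number of values of $Z$. What is the exact price when that number is fixed?
2. **Energy utilities.** Our guarantee without $Z$ is stated in mutual information. What is its sharp analogue for the quadratic utilities?
3. **Finite implementations.** Algorithm 1 needs the density ratio and returns an infinite list. How much is lost through estimation and truncation?

## References

[1] S. Xu and T. Strohmer. Machine unlearning via information theoretic regularization. arXiv:2502.05684.

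[2] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56(1), 2010.

[3] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11), 2018.

[4] C. T. Li. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. arXiv:2501.13736.

[5] S. Hill, F. Alajaji, T. Linder and G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076.

[6] G. Flamich, S. Hill, F. Alajaji and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.

[7] C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.

[8] A. Zamani, T. J. Oechtering and M. Skoglund. Bounds for privacy-utility trade-off with non-zero leakage. arXiv:2201.08738.

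[9] C. J. Maddison, D. Tarlow and T. Minka. A* sampling. *NeurIPS*, 2014.

[10] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25(2), 1997.

[11] Y. Liu, W.-N. Chen, A. Özgür and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.

[12] C. J. Maddison, A. Mnih and Y. W. Teh. The Concrete distribution: a continuous relaxation of discrete random variables. *ICLR*, 2017.

[13] E. Jang, S. Gu and B. Poole. Categorical reparameterization with Gumbel-softmax. *ICLR*, 2017.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## A Appendix: Supplementary material for Section 2

### A.1 Proof of Lemma 2.1

For any release, conditional independence gives $\mathcal L(Y\mid S,X,Z)=\mathcal L(Y\mid X,Z)$. Each lifted utility is monotone in the conditioning sigma-algebra, by data processing or by the $L^2$ contraction of conditional expectation. Its value at $(S,Z)$ is therefore at most its value at $(S,X,Z)$, which equals its value at $(X,Z)$. For a complete release, $\sigma(S,Z)=\sigma(S,X,Z)$ up to null sets, so equality holds. This proves part 1.

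For finite-valued $\varphi$, the chain rule gives

$$I(Y;\varphi(X))\le I(Y;S)+I(Y;\varphi(X)\mid S)\le I(Y;S)+H(X\mid S).$$

The supremum of the left side over $\varphi$ is $I(Y;X)$. Conversely, the target $Y=\varphi(X)$ has $I(Y;X)-I(Y;S)=H(\varphi(X)\mid S)$. So no smaller constant works. ∎

### A.2 Proof of Proposition 2.1

Write $X=g(S,Z)$, $f_z=f(\cdot,z)$ and $g_z=g(\cdot,z)$. Since $S\perp Z$, the following hold for almost every $z$: the map $g_z$ pushes $P_S$ to $r(\cdot,z)P_X$, and $f_z(g_z(s))=s$ for $P_S$-almost every $s$.

For two such values $z,z'$, let $A=\{s:g_z(s)=g_{z'}(s)\}$. Let $\nu$ be the common image of $P_S|_A$ under $g_z$ and $g_{z'}$. For measurable $C$,

$$\nu(C)=P_S\big(g_z\in C\cap f_z^{-1}A\big)=\int_C r(x,z)\,\mathbf 1_A(f_z(x))\,P_X(dx).$$

The same formula holds with $z'$. Comparing the two densities shows that $\nu$ is concentrated on $\{x:r(x,z)=r(x,z')\}$. By the hypothesis and Fubini's theorem, this set is $P_X$-null for almost every $(z,z')$. Hence $P_S(A)=0$ for almost every $(z,z')$.

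By Fubini's theorem again, for almost every $s$, two independent samples from $\mathcal L(X\mid S=s)=\mathcal L(g(s,Z))$ differ almost surely. This law is therefore atomless. Embed $\mathcal X$ in $[0,1]$ and use dyadic partitions. The largest cell mass of an atomless law tends to zero, so the partition entropies increase to infinity. Monotone convergence gives $H(X\mid S)=\infty$. ∎

## B Appendix: Supplementary material for Section 3

**Proof of Lemma 3.1.** We have $J(0)=0$ and $J'(p)=p\Lambda''(p)>0$ for $p>0$. As $t=1-p\to0$, the expansion of $\log\Gamma$ at zero gives

$$\Lambda(p)=-\log t-\gamma+O(t^2),\qquad\Lambda'(p)=t^{-1}+O(t).$$

So $J(p)\sim1/t\to\infty$, and $J$ is a bijection.

The $p$-derivative of $(u+\Lambda(p))/p$ is $(J(p)-u)/p^2$. Hence $F(J(p))=\Lambda'(p)$ and $F(0)=\Lambda'(0)=0$. Differentiating gives $F'(J(p))=1/p$. Continuity, monotonicity and strict concavity follow.

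Near zero, $\Lambda$ is analytic with $\Lambda(p)=\pi^2p^2/12+O(p^3)$, which gives the first expansion. For $u=J(p)\to\infty$,

$$F(u)-u=t\Lambda'(p)+\Lambda(p)=1-\gamma+\log F(u)+O(u^{-2}).$$

Substituting this relation into itself gives the second expansion. ∎

## C Appendix: Supplementary material for Section 4

### C.1 Proof of Lemma 4.1

Almost surely $0<r(X,Z)<\infty$. The inserted point has ratio $t/r(y,Z)=V$, and every other point of $S_a$ has a larger ratio. So $\tau_Z(S_a)=V$, and $X$ is the mark of the unique minimizer. This proves completeness.

Fix $z$ with $\mathcal L(X\mid Z=z)=r(\cdot,z)P_X$, and abbreviate $r(y)=r(y,z)$. The region $D_v=\{(t,y):t\le vr(y)\}$ has intensity $v$. The finite ratios $t/r(y)$ of the points of $\Pi$ thus form a unit-rate Poisson process, which almost surely has a unique smallest point.

Let $\phi\ge0$. Apply the Mecke equation to this smallest point and substitute $t=vr(x)$:

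$$\mathbb E\big[\phi(\Pi)\tau_z(\Pi)^{-a}\big]=\iint v^{-a}\,\mathbb E\big[\phi(\Pi\cup\{(vr(x),x)\})\,\mathbf 1\{\Pi\cap D_v=\emptyset\}\big]\,r(x)\,P_X(dx)\,dv .$$

The event $\Pi\cap D_v=\emptyset$ has probability $e^{-v}$ and is independent of $\Pi\setminus D_v$. So the right side equals

$$\iint v^{-a}e^{-v}\,\mathbb E\,\phi\big((\Pi\setminus D_v)\cup\{(vr(x),x)\}\big)\,r(x)\,P_X(dx)\,dv .$$

By (6), this is $\Gamma(1-a)\,\mathbb E[\phi(S_a)\mid Z=z]$. ∎

### C.2 Proof of Lemma 4.2

Write $\Sigma=\Sigma(\Pi)$ and $c=\Gamma(1-p)$. For $u>0$, the Laplace functional gives

$$\mathbb Ee^{-u\Sigma}=\exp\Big(-\int_0^\infty(1-e^{-ut^{-1/p}})\,dt\Big)=e^{-cu^p}.$$

In particular, $0<\Sigma<\infty$ almost surely. For $0<b<1$ we have the identity

$$x^b=\frac b{\Gamma(1-b)}\int_0^\infty(1-e^{-ux})u^{-b-1}\,du .$$

Let $0<a<1$. Use the identity with $b=ap$, substitute $w=u^p$, and use it again with $b=a$:

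$$\mathbb E\,\Sigma^{ap}=\frac{a}{\Gamma(1-ap)}\int_0^\infty(1-e^{-cw})w^{-a-1}\,dw=\frac{c^a\,\Gamma(1-a)}{\Gamma(1-ap)} .$$

This is the first formula, which is trivial at $a=0$. As $a\downarrow0$, the integrable variables $(\Sigma^{ap}-1)/a$ decrease to $p\log\Sigma$. By monotone convergence, $p\,\mathbb E\log\Sigma$ is the derivative of the first formula at $a=0$, which is $\gamma+\Lambda(p)$. ∎

### C.3 Proof of Lemma 4.3

The function $w(v)=\mathbb E[\ell\mid V=v]$ does not depend on $a$. Every point of $S_a$ other than the inserted one belongs to $\Pi$. Hence

$$0\le w(v)\le\bar w(v):=\mathbb E\log\big(1+(v\,r(X,Z))^{1/p}\,\Sigma(\Pi)\big).$$

Both $\log^+r(X,Z)$ and $\log^+\Sigma(\Pi)$ are integrable. So $\bar w$ is finite and increasing, and it tends to zero as $v\downarrow0$. It also satisfies $\bar w(v)\le\bar w(1)+p^{-1}\log^+v$.

By dominated convergence,

$$m(a)=\frac1{\Gamma(1-a)}\int_0^\infty w(v)\,v^{-a}e^{-v}\,dv$$

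is finite and continuous on $[0,1)$. For $0<\delta<1$,

$$m(a)\le\bar w(\delta)+\frac1{\delta\,\Gamma(1-a)}\int_\delta^\infty\bar w(v)e^{-v}\,dv .$$

Let $a\to1$, so that $\Gamma(1-a)\to\infty$, and then let $\delta\to0$. ∎

### C.4 Proof of Lemma 4.4

Let $q_s=\mathcal L(X\mid S=s)$ and $M=\max_x(G_x+\log q_S(x))$. This variable is integrable, since $\min_xG_x-\log n\le M\le\max_xG_x$.

Under the product of the laws of $S$ and $\mathbf G$, (4) shows that $M$ is centered Gumbel. So (3) gives

$$b\,\mathbb EM\le I(S;\mathbf G)+\Lambda(b)\qquad\text{for all }b\in(0,1).$$

By (5), $\mathbb EM\le F(I(S;\mathbf G))$. On the other hand, $M\ge G_X+\log q_S(X)$, so $\mathbb EM\ge\mathbb EG_X-H(X\mid S)$. ∎

### C.5 Proof of Lemma 4.5

By symmetry, $X$ is uniform. Put $A_n=\frac1n\sum_xe^{pG_x}$ and $B_n=\frac1n\sum_xG_xe^{pG_x}$. Then

$$\mathbb EG_X=\mathbb E[B_n/A_n],\qquad I(X;\mathbf G)=p\,\mathbb EG_X-\mathbb E\log A_n .$$

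By the strong law of large numbers, $A_n\to e^{\Lambda(p)}$ and $B_n\to\Lambda'(p)e^{\Lambda(p)}$ almost surely. It remains to check uniform integrability.

Choose $c>1$ with $cp<1$. By Minkowski's inequality, $A_n$ and $B_n$ are bounded in $L^c$. By convexity, $A_n^{-1}\le\frac1n\sum_xe^{-pG_x}$, which is bounded in $L^k$ for every finite $k$. Hölder's inequality then bounds $B_n/A_n$ in $L^{c'}$ for $1<c'<c$. Finally, $|\log A_n|\le A_n+A_n^{-1}$ is bounded in $L^c$.

Both sequences are therefore uniformly integrable. Hence $\mathbb EG_X\to\Lambda'(p)$ and $I(X;\mathbf G)\to p\Lambda'(p)-\Lambda(p)=J(p)$. ∎
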